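# Quantifying the Likelihood Blow-Up of Deep Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattei and Frellsen (2018) exhibited a sequence of Gaussian deep latent variable models (DLVMs) whose likelihood tends to infinity. We strengthen their theorem by finding the largest log-likelihood available to weights of norm at most $R$. For their tanh decoders it is of order $R$, and we obtain nearly matching bounds on the slope for almost every data set. For ReLU decoders with $L$ hidden layers it is of order $R^{2L+2}$, and we find the exact constant when the decoder is wide. The same rates hold for the evidence lower bound. Consequently, weight decay always restores the existence of a maximiser for tanh decoders, and never does so for ReLU decoders. Finally, for wide ReLU decoders with one hidden layer, we compute the second term of the expansion and prove that every constrained maximum likelihood estimate collapses. Whatever the data, its recentred law converges to an equal mixture of a point mass and a standard Gaussian.

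## 1 Introduction

A Gaussian mixture can gain unlimited likelihood by shrinking one component onto one observation (Kiefer and Wolfowitz, 1956). For finite mixtures, much is known about how strong a constraint or a penalty must be to prevent this (Tanaka and Takemura, 2006; Chen et al., 2008). DLVMs (Kingma and Welling, 2014; Rezende et al., 2014) are continuous mixtures whose components are produced by a neural network, and they inherit the same defect. They are usually regularised through the size of their weights. This paper studies how much likelihood weights of a given size can buy, and which models buy the most.

### 1.1 Gaussian decoders and their size

We observe $x_1,\dots,x_n\in\mathbb R^p$. A Gaussian DLVM draws a code $z\in\mathbb R^d$ from a prior $p(z)$, and then an observation from
$$p_\theta(x|z)=\mathcal N\big(x\,|\,\mu(z),\operatorname{Diag}(\exp s(z))\big).$$
The prior is $\mathcal N(0,I_d)$ unless we say otherwise. The *decoder* $(\mu,s)$ is a perceptron with $L\ge1$ hidden layers of width $h$ and activation $\sigma$:
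$$t_0=z,\qquad t_l=\sigma(W_lt_{l-1}+a_l),\qquad \mu=Vt_L+b,\qquad s=\alpha t_L+\beta. \tag{1}$$
We write $D=L+1$. We mainly consider $\sigma=\tanh$ and the ReLU $\sigma(t)=t_+=\max(t,0)$.

Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$. The size of a decoder is given by
$$\|\theta\|^2=\sum_{l=1}^L\big(\|W_l\|^2+|a_l|^2\big)+\|V\|^2+\|\alpha\|^2+|\beta|^2 .$$
As in ridge regression, the intercept $b$ is left free, which makes the problem translation equivariant. All the decoders that we construct have bounded $b$, so counting it would change no leading-order rate.

### 1.2 Likelihood under a norm constraint

The log-likelihood is $\ell(\theta)=\sum_i\log p_\theta(x_i)$, with $p_\theta(x)=\int p_\theta(x|z)p(z)\,dz$. Variational autoencoders maximise instead the evidence lower bound
$$\mathrm{ELBO}(\theta,q)=\sum_{i=1}^n\mathbb E_{z\sim q_i}\Big[\log\frac{p_\theta(x_i|z)p(z)}{q_i(z)}\Big]\le\ell(\theta),$$
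where the $q_i$ are Gaussians with diagonal covariances. Our objects of study are
$$\ell^*(R)=\max_{\|\theta\|\le R}\ell(\theta),\qquad \mathrm{ELBO}^*(R)=\sup_{\|\theta\|\le R,\ q}\mathrm{ELBO}(\theta,q).$$
The maximum exists. Indeed, $p_\theta(x|z)\le e^{C_R(1+|z|)}$ when $\|\theta\|\le R$, so by dominated convergence $\ell$ is continuous and tends to $-\infty$ as $|b|\to\infty$.

All asymptotics are for $R\to\infty$, with the data and the architecture fixed. Constants may depend on both. Such paths of constrained optima are a standard tool in classification (e.g. Nacson et al., 2019).

**Contributions.** We ask: *how fast can the likelihood blow up, and where do its maximisers go?*

- For tanh decoders, we show that *the blow-up is linear in $R$*. With one hidden layer, the slope is close to $\frac12\min(n,h)\sqrt{ph}$ for almost every data set.
- For ReLU decoders, we show that *the blow-up has order $R^{2L+2}$*, and we give the exact constant when $h\ge2n-1$.
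- We deduce *the critical exponent of norm penalties*. No amount of weight decay bounds the objective of a ReLU variational autoencoder.
- For wide ReLU decoders with one hidden layer, we prove that *all maximisers suffer mode collapse*, and we identify their limit law.

## 2 How fast can the likelihood blow up?

This section treats the two activations in turn, and then draws the consequences for regularisation.

### 2.1 On the growth of the likelihood of tanh decoders

Mattei and Frellsen (2018, Theorem 1) proved that $\ell$ diverges along a sequence of tanh decoders with one hidden unit and a constant mean. In our notation, $\ell^*(R)\to\infty$.

Other works have found further routes to divergence. Dai et al. (2018) make the ELBO diverge with a piecewise linear mean that memorises the sample. Dai and Wipf (2019) and Loaiza-Ganem et al. (2022) study data lying on a manifold. To our knowledge, the growth of the optimal value in terms of the weights has not been determined.

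**Theorem 1.** *Let $\sigma=\tanh$.*

1. *For all $L,h,d$ and every data set, there is $c>0$ such that, for large $R$,*
$$cR\le \mathrm{ELBO}^*(R)\le\ell^*(R)\le \frac n2\sqrt{p(h+1)}\,R .$$
*The two bounds on $\ell^*$ hold for any prior that has a density.*
2. *If $L=1$, $d\ge3$ and $h\ge4$, then for every data set,*
$$\liminf \frac{\mathrm{ELBO}^*(R)}R\ge\frac{\min(n,h)}2\sqrt{p(h-3)} .$$
3. *If $L=1$, then for Lebesgue-almost every data set,*
$$\limsup\frac{\ell^*(R)}R\le\frac{h+1}2\sqrt{(p+(d+2)^2)(h+1)} .$$

*Proof.* See Appendix B. For part 2, each hidden unit memorises one observation, and all the units cooperate to shrink the variance. Part 3 counts the decoders that can be distinguished at the resolution of their own noise. ∎

When parts 2 and 3 both apply, the slope is $\frac12\min(n,h)\sqrt{ph}$ up to a factor $1+O(1/h+d^2/p)$, with an absolute constant. Consider the dimensions of the Frey faces experiment of Mattei and Frellsen: $p=560$, $d=5$ and $n>h=200$. For almost every data set of this format, $\ell^*(R)/R$ eventually lies between 33,200 and 35,200.

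### 2.2 On the growth of the likelihood of ReLU decoders

A ReLU decoder can make the log-variance decrease with a slope of order $R^D$. It then pays to explain an observation by a code at distance of order $R^D$ from the origin, and the gain is of order $R^{2D}$. The best gain per observation turns out to be
$$\Psi(R)=\frac p8\Big(\frac{R^2}{L+1}\Big)^{L+1}.$$

**Theorem 2.** *Let $\sigma$ be the ReLU.*

1. *For all $L,h,d$ and every data set,*
$$\Psi(R)-O(\log R)\le\mathrm{ELBO}^*(R)\le\ell^*(R)\le n\Psi(R)+O(1).$$
2. *Moreover, $\liminf \mathrm{ELBO}^*(R)/\Psi(R)\ge\min(n,\lceil h/2\rceil)$. In particular, if $h\ge2n-1$,*
$$\ell^*(R)\sim\mathrm{ELBO}^*(R)\sim\frac{np}8\Big(\frac{R^2}{L+1}\Big)^{L+1}.$$
3. *If $L=1$, then $\limsup\ell^*(R)/\Psi(R)\le4(h+1)\sqrt{1+(d+2)^2/p}$ for almost every data set.*

*Proof.* See Appendix C. The upper bound in part 1 completes the square on each linear region of the decoder. The lower bounds use a staircase mean, as in Dai et al. (2018). We place it far in the tail of the prior, where it costs only a bounded amount of norm. ∎

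### 2.3 Towards well-posed penalised estimation

Mattei and Frellsen suggested that weight decay should help to avoid blow-up. For mean-variance regression, Wong-Toi et al. (2025) showed in a function-space model that both the mean and the variance must be regularised. For DLVMs, even penalising all the weights may fail, and the outcome depends on the activation.

**Proposition 1.** *Let $\lambda,\nu>0$, and consider the objective $\ell(\theta)-\lambda\|\theta\|^\nu$.*

1. *For tanh decoders, it has a maximiser if $\nu>1$ and is unbounded above if $\nu<1$.*
2. *For ReLU decoders, it has a maximiser if $\nu>2D$ and is unbounded above if $\nu<2D$. If $\nu=2D$ and $h\ge2n-1$, it is bounded above if and only if $\lambda\ge np/(8D^D)$.*
3. *For ReLU decoders, let the means and log-variances of the $q_i$ be computed from $x_i$ by an encoder with one hidden ReLU layer. The ELBO, minus $\lambda$ times the sum of squares of all parameters of both networks, is unbounded above.*

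*Proof.* The objective is at most $\ell^*(\|\theta\|)-\lambda\|\theta\|^\nu$, and its supremum is at least $\ell^*(R)-\lambda R^\nu$ for every $R$. Parts 1 and 2 follow from Theorems 1 and 2 and the existence argument of Section 1.2.

For part 3, relabel the data so that $x_1$ has the largest norm. Then some affine function $\varphi$ satisfies $\varphi(x_1)=1$, and $\varphi(x_i)\le0$ whenever $x_i\ne x_1$. Take the decoder of Appendix C with $k=1$, and put $T=\sqrt{2\Psi(R)}$. Take the encoder with log-variance $-4D\log R$ and mean
$$-e_1+\sqrt{T+1}\,\big(\sqrt{T+1}\,\varphi(x)\big)_+e_1,$$
where $e_1$ is the first basis vector. The computation in Appendix C gives an ELBO of at least $\Psi(R)-O(\log R)$. The penalty is only $O(R^D)$. ∎

**Smooth rectifiers behave like the ReLU.** The next result covers the leaky ReLU, ELU, GELU, SiLU and softplus activations. It is proved in Appendix E.

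**Proposition 2.** *Let $\sigma$ be continuous, with $|\sigma(t)|\le C(1+|t|)$ for all $t$, $\sigma(t)\ge t/2$ for large $t$, and $\sigma(t)\le C/|t|$ for $t<0$. For all $L,h,d$ and every data set, $\ell^*(R)$ is of exact order $R^{2L+2}$.*

## 3 Where do maximum likelihood estimates go?

Under a Gaussian prior, the divergent sequence of Mattei and Frellsen converges in law to $\frac12\delta_{x_i}+\frac12\mathcal N(x_i,I_p)$, which is a useless model. One bad sequence does not show that the *best* decoders are bad, since a wide decoder could also approach the empirical distribution with diverging likelihood. In this section we show that, for wide ReLU decoders, degeneracy is forced.

The second term of $\ell^*(R)$ involves a geometric quantity. Consider all finite representations
$$x_i=y_0+\sum_{k\ge1}y_k\mathbf 1\{\zeta_i\in H_k\}\qquad(i\le n), \tag{2}$$
where $y_k\in\mathbb R^p$, $\zeta_i\in\mathbb R^d$, and the $H_k$ are open half-spaces of $\mathbb R^d$. The *memorisation cost* $\tau$ of the data is the infimum of $\sum_{k\ge1}|y_k|$ over these representations. It equals $|x_1-x_2|$ when $n=2$, and never exceeds the length of a path through the observations.

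**Theorem 3 (Collapse of all maximisers).** *Let $\sigma$ be the ReLU, $L=1$, $d\ge2$ and $h\ge n(p+d+1)+1$. For every data set, both $\ell^*(R)$ and $\mathrm{ELBO}^*(R)$ are equal to*
$$\frac{np}{32}R^4-\frac{np\,\tau}{8}R^2+o(R^2).$$
*Moreover, let $\|\theta_R\|\le R$ and $\ell(\theta_R)\ge\ell^*(R)-o(R^2)$. Then $\mu_{\theta_R}(0)$ stays bounded and, for $x\sim p_{\theta_R}$,*
$$x-\mu_{\theta_R}(0)\ \longrightarrow\ \tfrac12\delta_0+\tfrac12\mathcal N(0,I_p)\quad\text{in distribution.}$$

*Proof.* See Appendix D. Near-optimality forces the mean to have an almost exact plateau at each observation. The heights of these plateaus must come from the biases, which gives a representation (2) and uses up a squared norm of $2\tau$. Nothing is then left for shaping the decoder where the prior has its mass. ∎

The conclusion applies to all exact maximisers, and to all decoders whose ELBO is within $o(R^2)$ of $\mathrm{ELBO}^*(R)$. These decoders memorise every observation, but at codes that are almost never drawn. In the limit, their samples depend on the data only through a location parameter. The law found by Mattei and Frellsen along one hand-made sequence is thus, up to translation, the limit of every optimal sequence in this model.

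**Deeper decoders.** A weaker conclusion holds at every depth, under a weaker optimality assumption. It is proved in Appendix E.

**Proposition 3.** *Let $\sigma$ be the ReLU, $h\ge2n-1$ and $d<p$. Suppose that $\|\theta_R\|\le R$ and $\ell(\theta_R)\sim\ell^*(R)$. Then $p_{\theta_R}$ gives mass at least $\frac12-o(1)$ to a set of Lebesgue measure $o(1)$. Hence its total variation distance to any fixed distribution with a density is at least $\frac12-o(1)$.*

## 4 Conclusion

The rate of likelihood blow-up depends on the activation and, for rectifiers, on the depth. Weight decay dominates it for tanh decoders and fails for ReLU decoders. For the latter, our results support the variance floor proposed by Mattei and Frellsen.

Several questions remain. We have not found the exact constants for tanh decoders or for narrow ReLU decoders, nor the limit law beyond one hidden layer. Our results also concern global optima, and do not say whether gradient methods reach them.

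## Appendix A. Two lemmas

Throughout the appendices, $z_1,\dots,z_d$ are the coordinates of $z$, and $\iota=(1,\dots,1)/\sqrt p\in\mathbb R^p$. We write
$$S(z)=-\frac12\sum_{j=1}^p s_j(z),\qquad Q(x,z)=\sum_{j=1}^p(x-\mu(z))_j^2\,e^{-s_j(z)},$$
so that $p_\theta(x|z)=(2\pi)^{-p/2}e^{S(z)-Q(x,z)/2}$. We often use the bound $\mathbb P(|\xi|>u)\le2^{d/2}e^{-u^2/4}$ for $\xi\sim\mathcal N(0,I_d)$. In both lemmas, $\sigma$ is tanh or the ReLU.

**Lemma 1.** *Let $\theta$ and $m\in\mathbb R^d$ depend on $R$, with $\|\theta\|\le R$, $b=O(1)$ and $m=O(R^D)$. Suppose that $Q(x_i,\cdot)=O(1)$ uniformly on the ball $B(m,1)$. For $q_i=\mathcal N(m,R^{-4D}I_d)$, the $i$-th term of the ELBO is at least*
$$S(m)-|m|^2/2-O(\log R).$$

*Proof.* The maps $\mu$ and $s$ are $R^D$-Lipschitz and are $O(R^D)$ at the origin. For $z=m+R^{-2D}\xi$, we therefore have
$$|S(z)-S(m)|\le C|\xi|,\qquad Q(x_i,z)\le\exp(CR^{2D}+C|\xi|).$$
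The event $z\notin B(m,1)$ has probability at most $2^{d/2}e^{-R^{4D}/4}$. By Cauchy–Schwarz, it contributes $o(1)$ to $\mathbb E\,Q(x_i,z)$, so this expectation is $O(1)$. Finally, $\mathrm{KL}(q_i\,\|\,\mathcal N(0,I_d))=|m|^2/2+O(\log R)$. ∎

The second lemma bounds the integral of the maximised likelihood over the data, a quantity introduced by Shtarkov (1987).

**Lemma 2.** *Let $L=1$, and let $Z_R,\Lambda_R\ge1$ grow at most polynomially. Suppose that, for large $R$ and each $\theta$ with $\|\theta\|\le R$, there are $\lambda_1,\dots,\lambda_p\ge0$ such that*
$$\sum_j\lambda_j^2\le\Lambda_R^2,\qquad s_j\ge-2\lambda_j\ \text{ on }B(0,Z_R),\qquad\int_{|z|>Z_R}e^{S(z)}p(z)\,dz\le1 .$$
*Put $\kappa=(h+1)\sqrt{p+(d+2)^2}$. For almost every data set, $\ell^*(R)\le\kappa\Lambda_R+O(\log R)$ along the integers.*

*Proof.* It suffices to treat data in a fixed cube $K=[-M,M]^p$. Let $P=M+1+R^2(Z_R+1)$. On $B(0,Z_R)$ we have $|t_1|\le R(Z_R+1)$ and $|Vt_1|\le R^2(Z_R+1)$. Clipping the coordinates of $b$ to $[-P,P]$ can thus only increase $p_\theta(x|z)$ on $K\times B(0,Z_R)$. It leaves $s$ unchanged, so we may assume that it has been done.

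Round the $\lambda_j$ up to integers, and let $\bar\lambda$ be their maximum. Define $\theta'$ by rounding the entries of $\theta$ towards zero, to multiples of

- $1/P$ for $(\alpha,\beta)$;
- $e^{-\lambda_j}/P$ for the $j$-th row of $(V,b)$;
- $e^{-\bar\lambda}/P$ for $(W_1,a_1)$.

On $B(0,Z_R)$ we get $R|t_1-t_1'|\le Ce^{-\bar\lambda}$. Hence $|s_j-s_j'|\le C$ and $|\mu_j-\mu_j'|\le Ce^{-\lambda_j}\le Ce^{s_j/2}$. Since $(x-\mu)_j^2\ge\frac12(x-\mu')_j^2-(\mu-\mu')_j^2$, it follows on this ball that
$$p_\theta(x|z)\le C_1\,\mathcal N\big(x\,|\,\mu'(z),C_2\operatorname{Diag}(\exp s'(z))\big).$$
Thus $p_\theta\le f_{\theta'}$ on $K$, where $f_{\theta'}$ is $1$ plus $C_1$ times a probability density that depends only on $\theta'$.

There are polynomially many integer vectors $(\lambda_j)$. For each, the number of possible $\theta'$ is at most
$$R^C\exp\Big((h+1)\sum_j\lambda_j+h(d+1)\bar\lambda\Big)\le R^Ce^{\kappa(\Lambda_R+\sqrt p)},$$
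by Cauchy–Schwarz. So $e^{\ell^*(R)}$ is bounded on $K^n$ by $F_R=\sum_{\theta'}\prod_if_{\theta'}(x_i)$, and $\int_{K^n}F_R\le R^{C'}e^{\kappa\Lambda_R}$. The set where $F_R>R^{C'+2}e^{\kappa\Lambda_R}$ has measure at most $R^{-2}$. The Borel–Cantelli lemma concludes. ∎

Since $\ell^*$ is nondecreasing, the leading-order bounds that we derive from Lemma 2 extend to real $R$.

## Appendix B. Proof of Theorem 1

**Part 1.** We have $|(t_L,1)|\le\sqrt{h+1}$, so $S\le\frac12\sqrt{p(h+1)}\,R$. This gives the upper bound for any prior.

The lower bound follows the construction of Mattei and Frellsen. If the prior has a density, there are $c_0\in\mathbb R$, $\eta>0$ and balls $B^\pm$ of positive prior mass on which $\pm(z_1-c_0)\ge\eta$. Use one unit per layer:
$$t_1=\tanh(r(z_1-c_0)),\qquad t_l=\tanh(rt_{l-1}),\qquad\mu=x_1,\qquad s_j=-r(1+t_L),$$
where $r^2(L+c_0^2+2p)=R^2$. On $B^\pm$, the value $t_L$ tends to $\pm1$ exponentially fast in $r$.

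On $B^+$ we thus have $Q(x_1,\cdot)=0$ and $S=pr+o(1)$. On $B^-$ we have $s=o(1)$ and $Q(x_i,\cdot)=O(1)$ for all $i$. Integrating over $B^+$ for $x_1$, and over $B^-$ for the other observations, gives $\ell\ge pr-O(1)$. For the Gaussian prior, take $B^\pm=B(\pm2e_1,1)$ and apply Lemma 1 to bound the ELBO.

**Part 2.** Let $k=\min(n,h)$. For $1\le i\le k$ and $1\le j\le h$, define the following vectors, padded with zeros if $d>3$:
$$\omega_j=(j^2-\tfrac12,-2j,1),\qquad\zeta_i=(1,i,i^2),\qquad\zeta_0=(0,1,h+\tfrac12).$$
Then $\omega_j\cdot\zeta_i=(i-j)^2-\frac12$ and $\omega_j\cdot\zeta_0=h+\frac12-2j$. All these numbers have modulus at least $\frac12$. Let $\eta_i\in\{\pm1\}^h$ be the vector of their signs at $\zeta_i$. For $i\ge1$, its only negative entry is the $i$-th. The entries of $\eta_0$ sum to $0$ or $-1$.

Fix $M\ge4\max_j|\omega_j|$, and let $B_i=B(M\zeta_i,1)$. Take the hidden units and the mean
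$$t^{(j)}=\tanh\Big(\frac{4hR}M\,\omega_j\cdot z\Big),\qquad\mu=\sum_{i\le k}x_i\,\frac{1-t^{(i)}}2 .$$
On $B_i$ the hidden layer equals $\eta_i+O(e^{-2hR})$. For $M$ large, the norm $\rho$ left for $(\alpha,\beta)$ satisfies $\rho^2=R^2(1-C/M^2)-O(1)$, with $C$ independent of $M$. However we use it, $s_j\ge-hR$. Hence $Q(x_i,\cdot)=o(1)$ on $B_i$ for $1\le i\le k$.

Let $y=\sum_{i=1}^k(\eta_i,1)\in\mathbb R^{h+1}$. Then
$$|y|^2=k(k-2)^2+(h+1-k)k^2=k^2(h-3)+4k .$$
If $n\le h$, put $y'=y$. Otherwise, let $y'$ be the projection of $y$ onto the orthogonal complement of $(\eta_0,1)$. In that case $k=h$ and $y\cdot(\eta_0,1)\in\{h,2\}$, so $|y'|^2\ge|y|^2-h$. In both cases $|y'|\ge k\sqrt{h-3}$.

Set every row of $(\alpha,\beta)$ equal to $-\rho y'/(\sqrt p\,|y'|)$. Then
$$\sum_{i=1}^kS(M\zeta_i)=\tfrac12\sqrt p\,\rho\,|y'|+o(1).$$
If $n>h$, we also have $s=o(1)$ and $\mu=O(1)$ on $B_0$. Apply Lemma 1 with the ball $B_i$ for $i\le k$, and with $B_0$ for $i>k$. Letting $R\to\infty$ and then $M\to\infty$ proves the claim.

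**Part 3.** Apply Lemma 2 with $Z_R=R$ and $\Lambda_R=\frac12\sqrt{h+1}\,R$. Take $\lambda_j$ to be $\frac12\sqrt{h+1}$ times the norm of the $j$-th row of $(\alpha,\beta)$. The tail integral is at most $2^{d/2}e^{CR-R^2/4}$, which tends to zero. ∎

## Appendix C. Proof of Theorem 2

**Upper bound in part 1.** Let $\gamma=-\alpha^T\iota$ and $\alpha^\perp=(I-\iota\iota^T)\alpha$. Then $\alpha=-\iota\gamma^T+\alpha^\perp$ and $S=\frac{\sqrt p}2(\gamma\cdot t_L-\iota\cdot\beta)$. For $\|\theta\|\le R$, put
$$N=|\gamma|^2+\sum_l\|W_l\|^2,\qquad E=R^2-N\ \ge\ \|V\|^2+\sum_l|a_l|^2+\|\alpha^\perp\|^2+|\beta|^2. \tag{3}$$

For a set $A$ of hidden units, let $\mathcal C_A$ be the set of codes at which exactly the units of $A$ have positive pre-activation. These sets partition $\mathbb R^d$, and there are at most $2^{Lh}$ of them. Freezing the activation pattern gives $S(z)=c_A+g_A\cdot z$ on $\mathcal C_A$, where, for $R\ge1$,
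$$|g_A|\le\frac{\sqrt p}2|\gamma|\prod_l\|W_l\|\le\frac{\sqrt p}2\Big(\frac ND\Big)^{D/2},\qquad|c_A|\le CR^L\sqrt E. \tag{4}$$
The second inequality is the arithmetic-geometric mean inequality, used as in Neyshabur et al. (2015).

Completing the square yields
$$p_\theta(x)=(2\pi)^{-p/2}\sum_Ae^{c_A+|g_A|^2/2}\,\pi_A(x), \tag{5}$$
where
$$\pi_A(x)=\int_{\mathcal C_A}e^{-Q(x,z)/2}\,\mathcal N(z|g_A,I_d)\,dz\le1 .$$
By (4), $|g_A|^2/2\le\Psi(R)(1-E/R^2)^D\le\Psi(R)(1-E/R^2)$. The loss $\Psi(R)E/R^2$ is a fixed positive multiple of $(R^L\sqrt E)^2$, so half of it absorbs $c_A$ up to a constant. Hence, for some $c>0$,
$$c_A+|g_A|^2/2\le\Psi(R)-cR^{2L}E+C. \tag{6}$$
Together, (5) and (6) give $\log p_\theta(x)\le\Psi(R)+O(1)$ for all $x$.

**Lower bounds in parts 1 and 2.** Fix $k\le\min(n,\lceil h/2\rceil)$ and $\delta\in(0,1/n)$. Let $r>0$ and $T=\sqrt p\,r^D/2$. One unit per layer, with weight $r$ in each layer and output weight $-r\iota$, gives
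$$s(z)=-r^D(z_1)_+\,\iota,\qquad S(z)=T(z_1)_+, \tag{7}$$
at a squared norm of $Dr^2$.

For the mean, put $\kappa_j=1+(j-\frac23)\delta$ and
$$\mu(z)=x_1+\frac3\delta\sum_{j<k}(x_{j+1}-x_j)\Big[\Big(\frac{z_1}T-\kappa_j\Big)_+-\Big(\frac{z_1}T-\kappa_j-\frac\delta3\Big)_+\Big].$$
This uses $2(k-1)\le h-1$ further units in the first layer. Later layers copy them with weight $1$. For $T\ge1$, their squared norm is at most a constant $C_\delta$, and we may take $C_\delta=0$ if $k=1$. Choose $Dr^2=R^2-C_\delta$.

For $i\le k$, let $m_i=(1+(i-1)\delta)Te_1$. Then $\mu=x_i$ on $B(m_i,\delta T/3)$, and
$$S(m_i)-|m_i|^2/2=\big(1-(i-1)^2\delta^2\big)\,T^2/2 .$$
For $i>k$, let $m_i=-e_1$. On $B(m_i,1)$ we have $\mu=x_1$ and $s=0$. Lemma 1 gives
$$\mathrm{ELBO}^*(R)\ge\frac{T^2}2\sum_{i\le k}\big(1-(i-1)^2\delta^2\big)-O(\log R).$$
If $k=1$, then $T^2/2=\Psi(R)$, which finishes part 1. In general $T^2/2\sim\Psi(R)$, and letting $\delta\to0$ after $R\to\infty$ proves part 2.

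**Part 3.** Let $T=\sqrt pR^2/4$ and $Z_R=2T+R$. Since $\|\alpha\|\,\|(W_1,a_1)\|\le R^2/2$, we have $S(z)\le T|z|+O(R^2)$. For $|z|>Z_R$, we also have $T|z|-|z|^2/2\le-R|z|/2$. The tail integral in Lemma 2 is therefore at most $e^{O(R^2)-RZ_R/4}=o(1)$.

Let $\alpha_{j\cdot}$ be the $j$-th row of $\alpha$, and take
$$2\lambda_j=|\alpha_{j\cdot}|\,\|(W_1,a_1)\|\,(Z_R+1)+|\beta_j| .$$
Lemma 2 applies with $\Lambda_R=R^2(Z_R+1)/4+R/2\sim\sqrt pR^4/8$. Dividing its bound by $\Psi(R)=pR^4/32$ gives the claim. ∎

## Appendix D. Proof of Theorem 3

Here $\Psi(R)=pR^4/32$. The $k$-th hidden unit is $t^{(k)}(z)=(w_k\cdot z+a_k)_+$. Its output weights are the columns $v_k$ of $V$ and $\alpha_k$ of $\alpha$. We begin with the properties of $\tau$.

**Lemma 3.** *The cost $\tau$ is a continuous function of the data. It is attained by a representation (2) with at most $np$ half-spaces $H_k=\{\zeta:\omega_k\cdot\zeta>c_k\}$, such that:*

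- *each $y_k$ with $k\ge1$ is nonzero, and so is the first coordinate of each $\omega_k$;*
- *no $\zeta_i$ lies on the boundary of an $H_k$;*
- *the $\zeta_i$ have distinct second coordinates.*

*Proof.* Increasing the $c_k$ slightly takes all the points off the boundaries without changing any indicator. Small perturbations of the $\omega_k$ and $\zeta_i$ then preserve the indicators. We may therefore always impose the stated conditions on the points and half-spaces.

Fix such points, and let $\mathcal F$ be the family of subsets of $\{1,\dots,n\}$ cut out by half-spaces. The indicators $\mathbf 1_I$, for $I\in\mathcal F$, span $\mathbb R^n$. So the minimum of $\sum_I|y_I|$ subject to $x_i=y_0+\sum_{I\ni i}y_I$ is attained, and is a finite seminorm of the data. There are finitely many families $\mathcal F$, and $\tau$ is the least of these seminorms. It is thus continuous and attained.

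The last step is Carathéodory's argument. Take an optimal representation with the fewest nonzero terms. If there were more than $np$, there would be a nontrivial relation $\sum_I\epsilon_I\mathbf 1_Iy_I^T=0$ among them. Replacing $y_I$ by $(1+u\epsilon_I)y_I$ preserves (2). The cost is affine in $u$ until a term vanishes, and hence constant by optimality. This removes a term, which is a contradiction. ∎

### Lower bound

Take the representation of Lemma 3, and put
$$2r^2=R^2-2\tau-R^{-1/8},\qquad T=\tfrac12\sqrt p\,r^2,\qquad\Delta=\sqrt R,\qquad m_i=Te_1+\Delta\zeta_i .$$
Let $B_i=B(m_i,1)$. One unit produces the log-variance (7), at a squared norm of $2r^2$. The other units serve only the mean, and we take $b=y_0$.

For each $H_k$, use a unit whose pre-activation is a positive multiple of $\omega_k\cdot(z-Te_1)-c_k\Delta$. Choose the multiple so that $|a_k|=|y_k|^{1/2}$, and set $v_k=y_k/a_k$. The first coordinate of $\omega_k$ is nonzero, so $w_k=O(1/T)$. These units have total squared norm $2\tau+O(T^{-2})$.

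For large $R$, unit $k$ is active throughout $B_i$ if $\zeta_i\in H_k$, and inactive throughout $B_i$ otherwise. The mean built so far therefore equals $x_i+M_iz$ on $B_i$, for matrices $M_i=O(1/T)$.

We now cancel the terms $M_iz$ at negligible cost. Relabel the points, and choose numbers $\nu_j$ that interlace their second coordinates: $\nu_1<\zeta_{1,2}<\nu_2<\dots<\nu_n<\zeta_{n,2}$. Let
$$\varphi_j(z)=z_2-\nu_j\Delta z_1/T,\qquad\varepsilon=\sqrt\Delta/T .$$
On $B_i$ we have $\varphi_j=\Delta(\zeta_{i,2}-\nu_j)+O(1)$ and $\varepsilon z_l=O(\sqrt\Delta)$ for each $l\le d$. Hence, on $B_i$,
$$\chi_{jl}(z):=\frac{(\varphi_j(z)+\varepsilon z_l)_+-(\varphi_j(z))_+}{\varepsilon}=z_l\,\mathbf 1\{j\le i\}.$$
With $M_0=0$, adding $\sum_{j,l}(M_{j-1}-M_j)e_l\,\chi_{jl}$ to the mean makes it exactly $x_i$ on $B_i$.

This correction uses $n(d+1)$ units without biases. Their input weights are $O(1)$ and their output weights are $O(\Delta^{-1/2})$. Multiply the former by $\Delta^{-1/4}$ and the latter by $\Delta^{1/4}$. The function is unchanged, and the squared norm becomes $O(R^{-1/4})$.

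The whole decoder has at most $1+np+n(d+1)$ units, and $\|\theta\|\le R$ for large $R$. Since $S(m_i)-|m_i|^2/2=T^2/2-O(R)$, Lemma 1 gives
$$\mathrm{ELBO}^*(R)\ge n\Psi(R)-\frac{np\,\tau}8R^2-o(R^2). \tag{8}$$

### Upper bound

Consider any decoders with $\|\theta\|\le R$ and $\ell(\theta)\ge n\Psi(R)-O(R^2)$. By (8), this includes all the near-maximisers in the theorem. We use the notation of Appendix C.

**Step 1: one region per observation.** Each $\log p_\theta(x_i)$ is at most $\Psi(R)+O(1)$, so each is at least $\Psi(R)-O(R^2)$. Let $A_i$ index the largest term of (5) at $x_i$, and write $c_i,g_i,\pi_i$ for $c_{A_i},g_{A_i},\pi_{A_i}(x_i)$. From (4), (5) and (6),
$$E=O(1),\qquad c_i=O(R),\qquad\pi_i\ge e^{-C_0R^2},\qquad|g_i|=\tfrac14\sqrt p\,R^2-O(1).$$

We have $g_i=\frac{\sqrt p}2\sum_{k\in A_i}\gamma_kw_k$. Put $u_i=g_i/|g_i|$ and
$$F_i=\sum_{k\in A_i}|w_k-\gamma_ku_i|^2+\sum_{k\notin A_i}\big(|w_k|^2+\gamma_k^2\big).$$
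Expanding the squares gives $F_i=N-4|g_i|/\sqrt p$, that is, $|g_i|=\frac{\sqrt p}4(R^2-E-F_i)$. Hence $F_i=O(1)$, and (5) yields
$$\ell(\theta)\le n\Psi(R)-\frac p{16}R^2\sum_i(E+F_i)+O(R). \tag{9}$$

**Step 2: the mean has a plateau on each of these regions.** Let
$$G_i=\big\{z\in\mathcal C_{A_i}:\ |z-g_i|\le C_1R,\ \ Q(x_i,z)\le C_1^2R^2\big\}.$$
The complement of $G_i$ contributes at most $(2^{d/2}+1)e^{-C_1^2R^2/4}$ to $\pi_i$, and the integrand defining $\pi_i$ is at most $1$. For a large enough constant $C_1$, the volume of $G_i$ is therefore at least $\frac12e^{-C_0R^2}$.

At any depth, we have the decomposition
$$s(z)=-\frac2{\sqrt p}S(z)\,\iota+\alpha^\perp t_L(z)+(I-\iota\iota^T)\beta. \tag{10}$$
On $G_i$, the hidden layer is $O(R^3)$ and $S=|g_i|^2+O(R^3)$. By (3), $\alpha^\perp$ and $\beta$ are bounded. So every $s_j$ equals $-R^4/8+O(R^3)$ on $G_i$. The bound on $Q$ then gives $|\mu-x_i|\le e^{-R^4/17}$ on $G_i$, for large $R$.

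On $\mathcal C_{A_i}$ we have $\mu(z)=\tilde x_i+J_iz$, where
$$\tilde x_i=b+\sum_{k\in A_i}a_kv_k,\qquad J_i=\sum_{k\in A_i}v_kw_k^T .$$
If $J_i\neq0$, the set $G_i$ lies in a slab of thickness $2e^{-R^4/17}/\|J_i\|_{\mathrm{op}}$. It also lies in a ball of radius $C_1R$. Comparing with the lower bound on its volume, we get
$$\|J_i\|\le CR^{d-1}e^{C_0R^2-R^4/17}.$$
Pick a point $m_i\in G_i$. Since $m_i=O(R^2)$, we obtain $\tilde x_i=x_i+o(1)$.

**Step 3: the cost of the plateaus.** Let $A_*=\bigcap_iA_i$. A unit $k$ belongs to $A_i$ exactly when $w_k\cdot m_i+a_k>0$. If $k\notin A_*$ and $w_k=0$, the unit is never active. So the points $\tilde x_i$ have a representation (2), with $\zeta_i=m_i$, with $y_0=b+\sum_{k\in A_*}a_kv_k$, and with $y_k=a_kv_k$ for the units $k\notin A_*$ such that $w_k\ne0$. By continuity of $\tau$,
$$\sum_{k\notin A_*}\big(|v_k|^2+a_k^2\big)\ge2\sum_{k\notin A_*}|a_kv_k|\ge2\tau-o(1).$$

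Let $U=\sum_{k\in A_*}(|v_k|^2+a_k^2)+\|\alpha^\perp\|^2+|\beta|^2$. Then (3) gives $E\ge2\tau+U-o(1)$, and (9) becomes
$$\ell(\theta)\le n\Psi(R)-\frac{np\,\tau}8R^2-\frac p{16}R^2\Big(nU+\sum_iF_i\Big)+o(R^2). \tag{11}$$
Applied to a maximiser, (11) matches (8). This proves the expansion.

### The limit law

Suppose now that $\ell(\theta)\ge\ell^*(R)-o(R^2)$. By (8) and (11), $U\to0$ and $F_i\to0$ for all $i$. The prior and the norm are invariant under rotations of the code, so we may assume that $u_1=e_1$. The estimates below are uniform over the units.

- If $k\notin A_*$, then $w_k$, $\gamma_k$ and $\alpha_k$ are $o(1)$, while $v_k$ and $a_k$ are bounded.
- If $k\in A_*$, then $v_k$ and $a_k$ are $o(1)$, while $w_k=\gamma_ke_1+o(1)$ and $\alpha_k=-\gamma_k\iota+o(1)$.

A unit of $A_*$ is active at $m_1$, and $m_1/|m_1|\to e_1$. Dividing its pre-activation by $|m_1|$ gives $\gamma_k(1+o(1))+o(1)>0$. Thus $\gamma_k=(\gamma_k)_++o(1)$ and, for each fixed $z$,
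$$t^{(k)}(z)=(\gamma_k)_+(z_1)_++o(1)\qquad(k\in A_*).$$

**The mean.** These estimates give
$$\mu(z)-\mu(0)=(z_1)_+\sum_{k\in A_*}(\gamma_k)_+v_k+o(1).$$
The sum equals $J_1e_1+o(1)$, which tends to zero by Step 2. So $\mu(z)-\mu(0)\to0$. Moreover, $\mu(0)$ is bounded, because $\tilde x_1$, the $v_k$ and the $a_k$ are.

**The variance when $z_1>0$.** We have $\|W_1\|=|\gamma|+o(1)$ and $N=R^2-O(1)$, so $|\gamma|^2\sim R^2/2$. Hence $s(z)=-|\gamma|^2z_1\iota+o(R)$, and every coordinate of $s(z)$ tends to $-\infty$.

**The variance when $z_1<0$.** A unit of $A_*$ can be active at $z$ only if $(\gamma_k)_+|z_1|\le o(1)$. In that case both $\alpha_k$ and $t^{(k)}(z)$ are $o(1)$. The other units, and $\beta$, contribute $o(1)$ to $s(z)$. So $s(z)\to0$.

Finally, write $x=\mu(z)+\operatorname{Diag}(e^{s(z)/2})\xi$, with $z$ and $\xi$ independent standard Gaussians. We have shown that $x-\mu(0)\to\mathbf 1\{z_1<0\}\,\xi$ almost surely. This limit has law $\frac12\delta_0+\frac12\mathcal N(0,I_p)$. ∎

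## Appendix E. Proofs of Propositions 2 and 3

Both proofs use the Gaussian concentration bound $\mathbb E\,e^{M|z|}\le e^{M\sqrt d+M^2/2}$, valid for $M\ge0$.

**Proposition 2.** The linear growth of $\sigma$ gives $|s(z)|\le CR^D(1+|z|)$. Hence $\ell^*(R)=O(R^{2D})$.

For the lower bound, let $(2L+1)r^2=R^2$ and use one unit per layer:
$$t_0=z_1,\qquad t_l=\sigma(r(t_{l-1}-1)),\qquad\mu=x_1,\qquad s=-rt_L\iota .$$
Let $r$ be large. If $z_1\ge2$, induction gives $t_l\ge rt_{l-1}/4$, so $S\ge cR^Dz_1$. Integrating over this half-space gives $\log p_\theta(x_1)\ge c'R^{2D}$.

If $-1\le z_1\le0$, induction gives $t_l\le2C/r\le\frac12$, so $-2C\le s_j\le O(R^D)$. Integrating over this slab gives $\log p_\theta(x_i)\ge-O(R^D)$ for every $i$. ∎

**Proposition 3.** Put $T=\sqrt{2\Psi(R)}$. By Theorem 2, some observation satisfies $\log p_\theta(x_i)\ge(1-o(1))T^2/2$. Then (5) and (6) give $E=o(R^2)$.

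Let $S_0$ be the function obtained from $S$ by setting all biases to zero. It is positively homogeneous and $T$-Lipschitz, and $|S-S_0|\le CR^L\sqrt E=o(T)$. Let $u$ maximise $S_0$ on the unit sphere. The concentration bound gives $\log p_\theta(x_i)\le(S_0(u))_+^2/2+O(T)$, so $S_0(u)\sim T$.

For every fixed $M>0$,
$$S_0(z)\ge S_0(Mu)-T|Mu-z|\ge T\Big(u\cdot z-\frac{|z|^2}{2M}-o(1)\Big).$$
Hence $S(z)\ge T(u\cdot z-o(1))$ uniformly on compact sets. On such sets, the last two terms of (10) are $O(R^L\sqrt E)=o(T)$. So, for every $\eta>0$ and large $R$, all the $s_j$ are at most $-c\eta R^D$ on $\{u\cdot z\ge\eta,\ |z|\le1/\eta\}$.

The prior mass of this set tends to $\frac12$ as $\eta\to0$, and $D\ge2$. With probability at least $\frac12-o(1)$, a sample therefore lies within $e^{-R}$ of $\mu(B(0,R))$. Since $\mu$ is $R^D$-Lipschitz, this neighbourhood is covered by $O((R^{D+1}e^R)^d)$ balls of radius $2e^{-R}$. Its volume tends to zero because $d<p$. ∎
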